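\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{define}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KB}{\mathrm{Ker}_+(B)}
\newcommand{\eps}{\varepsilon}

\begin{document}
\begin{frontmatter}

\title{Sign-stability of Metzler matrices with rank-one dependencies and kernel constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Briat showed that a Metzler sign-matrix is sign-stable exactly when its unit sign-matrix is Hurwitz stable, and exactly when its diagonal is negative and its graph is acyclic. We extend this theorem to Metzler matrices depending affinely on positive parameters, each acting on one column, and to linear Lyapunov functions constrained to the left kernel of a matrix $B$. The existence of such a function for every parameter value is characterized by one linear program and by an elimination procedure that runs in polynomial time on rational data. In particular, Ker$_+(B)$-sign-stability, for which a sufficient condition was known, is decided by a single test matrix. Its off-diagonal weight is an imbalance measure of $B$ and cannot be lowered in general. When $B=0$ and there is no constant term, we also obtain a polynomial-time characterization for families in which some parameters act on rows and the others on columns. This last problem becomes coNP-complete as soon as one allows a constant term, or a kernel constraint, or arbitrary rank-one Metzler terms. Applications to nonlinear positive systems and stochastic reaction networks are given.
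\end{abstract}

\begin{keyword}
Sign-stability; structural stability; Metzler matrices; linear programming; computational complexity
\end{keyword}

\end{frontmatter}

\section{Introduction}

In many models from economics, ecology and chemistry, one knows which interactions take place but not how strong they are. Sign-stability, the Hurwitz stability of all matrices with a given sign-pattern, was introduced for such models and characterized in \cite{Quirk,Jeffries}. For Metzler matrices, Briat \cite[Theorem 3.4]{Briat} proved that it is equivalent to the stability of the single matrix $\sgn(A)$ with entries in $\{-1,0,1\}$, to the feasibility of one linear program, and to the negativity of the diagonal together with the acyclicity of the graph. This line of work has since been continued for Markov jump systems \cite{Cavalcanti} and for stabilization problems \cite{Cvetkovic}.

Two features of the applications lie outside that theorem. The first is that the Lyapunov function $v^Tx$ must often satisfy $v^TB=0$, in order to cancel nonlinear terms \cite{Gupta}. The resulting notion, Ker$_+(B)$-sign-stability, was introduced in \cite{Briat}. The condition given there (Proposition 6.8) is only sufficient, and it relies on the recognition of $L^+$-matrices, which is computationally hard. The second is that one rate constant usually appears in several entries. Briat and Khammash \cite[Theorem 13]{BK17} (see also \cite{BK20}) reduced the stability of a unimolecular network for all rates to a test on constant matrices, provided that each conversion turns one molecule into exactly one molecule. Without that assumption, their exact conditions quantify over the parameters. Recent linear programming criteria \cite{Cappelletti} treat more general nonlinearities for a given linear part. For sums of rank-one terms, structural nonsingularity can be checked at the vertices of a cube \cite{Giordano}, but there are exponentially many of them.

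We consider families $A_0+\sum_k\rho_kA_k$ of Metzler matrices, where the $A_k$, $k\ge1$, have rank one and the $\rho_k$ are arbitrary positive numbers. Our main result, Theorem \ref{th:main}, gives necessary and sufficient conditions for stability under any kernel constraint when each $A_k$, $k\ge 1$, occupies one column. This class contains Metzler sign-matrices, Metzler matrices with real and sign entries in arbitrary positions, and the first-order part of every mass-action network with independent rates. For sign-matrices we obtain a test matrix and a graph condition (Theorem \ref{th:sign}), which reduce to Briat's when $B=0$. The weight in the test matrix is sharp in the worst case (Proposition \ref{prop:sharp}). We then characterize stability when row and column terms occur together, assuming $A_0=0$ and $B=0$ (Theorem \ref{th:rowcol}). Such families can be stable for all constant parameters and yet unstable under switching, so a different argument is needed. Finally, three reductions (Theorem \ref{th:hard}) complete the following classification for rational data.

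\begin{center}
\begin{tabular}{l|ccc}
terms $A_k$, $k\ge1$ & $B=0$, $A_0=0$ & $B=0$, any $A_0$ & any $B$ (with or without $A_0$)\\ \hline
columns & P & P & P\\
rows & P & P & coNP-complete\\
rows and columns & P & coNP-complete & coNP-complete\\
rank one & coNP-complete & coNP-complete & coNP-complete
\end{tabular}
\end{center}

Several of our tools come from elsewhere. That independent columns over a compact set admit a common solution is a known principle for interval inequalities \cite{Rohn} and positive systems \cite{Knorn,Blondel}. The issue here is that the parameter set is not compact, and a common solution need not exist. The elimination procedure is in the spirit of \cite{Karp} and of facial reduction \cite{Borwein}, and a similar recursion on conservation laws appears in \cite[Lemma 4]{Cappelletti}. Our constant $\kappa$ is a variant of the circuit imbalance \cite{Ekbatani}, used through conformal decompositions \cite{Rockafellar}. Hardness is known for general matrix polytopes \cite{Gurvits}, and our second reduction is modeled on the hardness of $L$-matrix recognition \cite{Klee}.

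\medskip
\noindent\textbf{Outline:} Section \ref{sec:prel} fixes the setting. Column terms are treated in Section \ref{sec:col}, and row and column terms together in Section \ref{sec:rowcol}. Section \ref{sec:hard} contains the hardness results and Section \ref{sec:app} the applications.

\medskip
\noindent\textbf{Notations:} Inequalities between vectors are entrywise, and $[n]=\{1,\ldots,n\}$. We write $e_i$ for the unit vectors, $\one$ for the vector of ones and $\one_T$ for the indicator vector of a set $T$. For $s\in\R$, $s^\pm=\max\{\pm s,0\}$. The largest real part of an eigenvalue of $M$ is $\lambda(M)$. The graph $D_M$ has an arc $j\to i$ whenever $i\ne j$ and $M_{ij}\neq0$.

\section{Preliminaries}\label{sec:prel}

A square matrix is Metzler if its off-diagonal entries are nonnegative. For $B\in\R^{n\times\ell}$, let
\[
\KB=\{v\in\R^n_{\ge0}:\ v^TB=0\}.
\]

\begin{define}
A \emph{family} is a map
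\begin{equation}\label{eq:family}
A(\rho)=A_0+\sum_{k=1}^m\rho_kA_k,\qquad \rho\in\R^m_{>0},
\end{equation}
where $A_0,\ldots,A_m\in\R^{n\times n}$ are Metzler and the \emph{terms} $A_1,\ldots,A_m$ have rank one. It is \emph{homogeneous} if $A_0=0$. A \emph{column term} has a single nonzero column and a \emph{row term} has a single nonzero row.
\end{define}

\begin{define}
The family is \emph{structurally stable} if $A(\rho)$ is Hurwitz stable for every $\rho>0$. It is \emph{$\KB$-stable} if for every $\rho>0$ there is $v\in\KB$ with $v^TA(\rho)<0$.
\end{define}

Such a $v$ is positive, since $v_j=0$ would give $v^TA(\rho)e_j\ge0$. By Lemma \ref{lem:PF}(b) below, the two notions agree when $B=0$.

A Metzler sign-matrix, with entries in $\{\ominus,0,\oplus\}$, is the homogeneous family having one term $\pm e_ie_j^T$ for each nonzero entry. The two notions are then the sign-stability and the $\KB$-sign-stability of \cite{Briat}. If some entries are prescribed real numbers, they are placed in $A_0$.

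\begin{lemma}[\cite{Berman}; for (e), see {\cite[Lemma 7.2]{Briat}}]\label{lem:PF}
Let $M$ be a real Metzler matrix.
\begin{enumerate}[(a)]
\item $\lambda(M)$ is an eigenvalue of $M$. If $\lambda(M)\le0$, then $\det(-M)\ge0$, with equality exactly when $\lambda(M)=0$.
\item $\lambda(M)<0$ if and only if $v^TM<0$ for some $v>0$. If $Mx\le0$ for some $x>0$, then $\lambda(M)\le0$.
\item $\lambda(M')\le\lambda(M)$ for every principal submatrix $M'$, with equality for the submatrix of some strongly connected component of $D_M$.
\item If $D_M$ is strongly connected, then $Mx=\lambda(M)x$ for some $x>0$.
\item If $M$ is partitioned into $2\times2$ blocks with $M_{22}$ Hurwitz stable, then $M$ is Hurwitz stable if and only if $M_{11}-M_{12}M_{22}^{-1}M_{21}$ is.
\end{enumerate}
\end{lemma}

\begin{lemma}[Motzkin's theorem, \cite{Schrijver}]\label{lem:Motzkin}
Let $X,Y,B$ be real matrices with $n$ rows, where $X$ has at least one column. Exactly one of the following holds:
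\begin{enumerate}[(a)]
\item Some $v\in\KB$ satisfies $v^TX<0$ and $v^TY\le0$.
\item There are $x\ge0$ with $x\ne0$, $u\ge0$ and $y$ such that $Xx+Yu+By\ge0$.
\end{enumerate}
\end{lemma}

\section{Ker$_+(B)$-stability of families with column terms}\label{sec:col}

In this section all terms are column terms. Multiplying a column of $A(\rho)$ by a positive number does not change the solutions of $v^TA(\rho)<0$. We may therefore give each nonzero column of $A_0$ a parameter of its own, and assume that the family is homogeneous.

We also allow parameter-dependent constraints $v^TC(\rho)\le0$, which are useful in Section \ref{sec:app}. Let $N\ge n$, let $g_1,\ldots,g_m\in\R^n$, and partition $[m]$ into possibly empty sets $G_1,\ldots,G_N$. Consider
\begin{equation}\label{eq:M}
M(\rho)=\begin{bmatrix}A(\rho)&C(\rho)\end{bmatrix}\in\R^{n\times N},\qquad M(\rho)e_j=\sum_{k\in G_j}\rho_kg_k,
\end{equation}
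where $A(\rho)$ is Metzler for all $\rho>0$. A \emph{certificate} for $\rho$ is a vector $v\in\KB$ with $v^TA(\rho)<0$ and $v^TC(\rho)\le0$. We call $M$ \emph{$\KB$-stable} if every $\rho>0$ has a certificate. The case $N=n$ is that of Section \ref{sec:prel}.

\subsection{Preliminary results}

For $T\subseteq[N]$, put $G_T=\bigcup_{j\in T}G_j$.

\begin{define}
A \emph{descent vector} for $T$ is a vector $h\in\KB$ such that $h^Tg_k\le0$ for all $k\in G_T$, with at least one strict inequality.

The \emph{elimination procedure} starts with $T=[N]$. While $T$ has a descent vector, it picks one, say $h$, and deletes from $T$ every $j$ such that $h^Tg_k<0$ for some $k\in G_j$.
\end{define}

\begin{lemma}\label{lem:obstruction}
If $T$ has no descent vector, then there are $\rho>0$ and $y$ such that $M(\rho)\one_T+By\ge0$.
\end{lemma}
\begin{proof}
Apply Lemma \ref{lem:Motzkin}, taking for $X$ the single column $\sum_{k\in G_T}g_k$ and for $Y$ the matrix with columns $g_k$, $k\in G_T$. The solutions of alternative (a) are the descent vectors. Hence there are a number $x>0$ and vectors $u\ge0$, $y$ with $\sum_{k\in G_T}(x+u_k)g_k+By\ge0$. Take $\rho_k=x+u_k$ for $k\in G_T$ and $\rho_k=1$ otherwise.
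\end{proof}

The next constant determines the size of a box of parameters that suffices for testing the whole orthant.

\begin{define}\label{def:kappa}
For $\sigma\in\{-1,1\}^m$, let $\mathcal{C}_\sigma=\{u\in\KB:\ \sigma_ku^Tg_k\ge0\text{ for all }k\}$. A vector is \emph{elementary} if it generates an extreme ray of one of these pointed polyhedral cones. We denote by $\kappa$ the least number in $[1,\infty)$ such that
\[
\sum_{k=1}^m(h^Tg_k)^-\le\kappa\,h^Tg_l
\]
for every elementary $h$ and every $l$ with $h^Tg_l>0$. It exists because there are finitely many such rays.
\end{define}

\begin{lemma}\label{lem:kappa}
Let $m\ge1$. If $[B\ g_1\ \cdots\ g_m]$ is an integer matrix whose minors are at most $\Delta\ge1$ in absolute value, then $\kappa\le m\Delta$.
\end{lemma}
\begin{proof}
An elementary vector $h$ is orthogonal to $n-1$ linearly independent columns $a_1,\ldots,a_{n-1}$ of $[I\ B\ g_1\ \cdots\ g_m]$. After a positive scaling, $h^Tu=\pm\det[a_1\ \cdots\ a_{n-1}\ u]$ for all $u$. Each $h^Tg_k$ is then an integer of absolute value at most $\Delta$.
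\end{proof}

\subsection{Main results}

\begin{theorem}\label{th:main}
Let $M$ be as in \eqref{eq:M}, let $B\in\R^{n\times \ell}$ and fix any $K\ge\kappa$. The following are equivalent:
\begin{enumerate}[(a)]
\item $M$ is $\KB$-stable.
\item For every compact subset of $\R^m_{>0}$, one vector is a certificate for all its points.
\item There is $v\in\KB$ such that
\begin{equation}\label{eq:test}
\sum_{k\in G_j}\max\{v^Tg_k,\,Kv^Tg_k\}
\end{equation}
is negative for $j\le n$ and nonpositive for $j>n$.
\item Every $T\subseteq[N]$ that meets $[n]$ has a descent vector.
\item Every run of the elimination procedure deletes all of $[n]$.
\item Some run of the elimination procedure deletes all of $[n]$.
\end{enumerate}
For rational data, these conditions can be decided in polynomial time.
\end{theorem}
\begin{proof}
The implications (b) $\Rightarrow$ (a) and (e) $\Rightarrow$ (f) are clear. A run stops only at a set with no descent vector, so (d) $\Rightarrow$ (e). The quantity \eqref{eq:test} is the maximum of $v^TM(\rho)e_j$ over $\rho\in[1,K]^m$, so (b) $\Rightarrow$ (c).

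\textbf{Proof of (a) $\Rightarrow$ (d).} Suppose that $T$ meets $[n]$ and has no descent vector. Take $\rho$ and $y$ from Lemma \ref{lem:obstruction}. A certificate $v$ for $\rho$ would give
\[
0\le v^T(M(\rho)\one_T+By)=\sum_{j\in T}v^TM(\rho)e_j<0.
\]

\textbf{Proof of (c) $\Rightarrow$ (d).} Let $T$ meet $[n]$ and put
\[
\pi(u)=\sum_{k\in G_T}(u^Tg_k)^+,\qquad \nu(u)=\sum_{k\in G_T}(u^Tg_k)^-.
\]
Since $\max\{s,Ks\}=Ks^+-s^-$, summing \eqref{eq:test} over $j\in T$ gives $K\pi(v)<\nu(v)$. Choose $\sigma$ with $v\in\mathcal{C}_\sigma$. The functions $\pi$ and $\nu$ are linear on $\mathcal{C}_\sigma$, and $v$ is a sum of generators of extreme rays of this cone. Hence some elementary $h$ satisfies $K\pi(h)<\nu(h)$.

If $h^Tg_l>0$ for some $l\in G_T$, then $\nu(h)\le\kappa h^Tg_l\le K\pi(h)$, a contradiction. Thus $\pi(h)=0<\nu(h)$, which says that $h$ is a descent vector for $T$.

\textbf{Proof of (f) $\Rightarrow$ (b).} Let the run use the vectors $h_1,\ldots,h_r$ and delete the sets $S_1,\ldots,S_r$. For $\eps>0$, put
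\[
v=\sum_{t=1}^r\eps^th_t\in\KB.
\]
If $j$ is still present after step $s$, then $h_s^Tg_k=0$ for all $k\in G_j$. An index $j$ that is never deleted therefore satisfies $v^TM(\rho)e_j=0$, and $j>n$ by assumption. For $j\in S_t$, the same observation gives
\[
v^TM(\rho)e_j=\eps^t\left(h_t^TM(\rho)e_j+O(\eps)\right),
\]
uniformly for $\rho$ in the given compact set. The numbers $h_t^Tg_k$, $k\in G_j$, are nonpositive and not all zero. So $h_t^TM(\rho)e_j$ has a negative maximum on that set, and $v$ is a common certificate for small $\eps$.

\textbf{Complexity.} Each step deletes at least one index. It consists of solving the linear system $h\in\KB$, $h^Tg_k\le0$ for $k\in G_T$, $\sum_{k\in G_T}h^Tg_k\le-1$, whose coefficients come directly from the input. Thus at most $N$ linear programs of polynomial size are needed.
\end{proof}

\begin{remark}
Condition (c) is a single linear program, obtained by introducing one variable as an upper bound for each maximum in \eqref{eq:test}. The value of $\kappa$ is not needed. For integer data, Lemma \ref{lem:kappa} and Hadamard's inequality provide a valid $K$ of polynomial bit length.
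\end{remark}

We now specialize to sign-matrices. Let $\sgn_K(A)$ be the matrix $\sgn(A)$ with its off-diagonal entries multiplied by $K$. Put
\[
\kappa(B)=\max\left\{\frac{\sum_ih_i}{\min\{h_i:h_i>0\}}:\ h\text{ generates an extreme ray of }\KB\right\},
\]
with $\kappa(B)=1$ if $\KB=\{0\}$.

\begin{theorem}\label{th:sign}
Let $A$ be an $n\times n$ Metzler sign-matrix, let $B\in\R^{n\times\ell}$ and fix any $K\ge\kappa(B)$. The following are equivalent:
\begin{enumerate}[(a)]
\item $A$ is $\KB$-sign-stable.
\item There is $v>0$ with $v^TB=0$ and $v^T\sgn_K(A)<0$.
\item The diagonal of $A$ is negative, and $[n]$ has an ordered partition $S_1,\ldots,S_r$ such that
\begin{itemize}
\item every arc of $D_A$ goes from a class to a strictly later class, and
\item for each $t$, some $h_t\in\KB$ is positive on $S_t$ and zero on $S_{t+1}\cup\cdots\cup S_r$.
\end{itemize}
\end{enumerate}
For rational $B$, these conditions can be decided in polynomial time.
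\end{theorem}
\begin{proof}
Each statement forces the diagonal to be negative, so we assume this. The vectors $g_k$, $k\in G_j$, are then $-e_j$ and the $e_i$ with $j\to i$. Each $\mathcal{C}_\sigma$ is a face of $\KB$, so an elementary vector $h$ generates an extreme ray of $\KB$. Moreover, $\sum_k(h^Tg_k)^-=\sum_ih_i$, and each positive $h^Tg_l$ is an entry of $h$. Hence $\kappa\le\kappa(B)$. Since \eqref{eq:test} equals $v^T\sgn_K(A)e_j$, Theorem \ref{th:main} gives (a) $\Leftrightarrow$ (b) and the complexity claim.

A descent vector for $T$ is now a vector of $\KB$ that vanishes at the head of every arc with tail in $T$, but not on all of $T$. It deletes the indices of $T$ at which it is positive. The sets deleted by a run that empties $[n]$ therefore form a partition as in (c). Conversely, given such a partition, $h_t$ is a descent vector for $S_t\cup\cdots\cup S_r$ and deletes exactly $S_t$. So (c) is condition (f) of Theorem \ref{th:main}.
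\end{proof}

\begin{remark}
If $B=0$, the extreme rays are generated by the $e_i$, so $\kappa(B)=1$. With $K=1$, condition (b) says that $\sgn(A)$ is Hurwitz stable. In (c) we may take $h_t=\one_{S_t}$, so only the negative diagonal and the acyclicity of $D_A$ remain. This recovers \cite[Theorem 3.4]{Briat}.

If $B$ is totally unimodular, the extreme rays are generated by $0/1$ vectors with at most $\operatorname{rank}B+1$ nonzero entries. Hence $K=\operatorname{rank}B+1$ is enough, whatever the size of $A$.
\end{remark}

The number $\kappa(B)$ is either $1$ or at least $2$. For none of these values can the threshold be lowered.

\begin{proposition}\label{prop:sharp}
Let $\theta\in\{1\}\cup[2,\infty)$ and $0<K<\theta$. There are a Metzler sign-matrix $A$ and a matrix $B$ with $\kappa(B)=\theta$ for which statement (b) of Theorem \ref{th:sign} holds and statement (a) fails.
\end{proposition}
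\begin{proof}
For $\theta=1$, take $B=0$ and the $2\times2$ pattern with negative diagonal and positive off-diagonal entries.

For $\theta\ge2$, let $A$ have a negative diagonal and the graph $0\to1\to\cdots\to p$. Let $B$ be the column expressing the constraint $v_0=(\theta-1)(v_1+\cdots+v_p)$. The extreme rays are generated by the vectors $(\theta-1)e_0+e_i$, so $\kappa(B)=\theta$. A partition as in (c) would have $S_1=\{0\}$, but $e_0\notin\KB$. Hence (a) fails.

Choose $q$ with $\max\{1,K\}<q<\theta$ and set $v_i=q^{-i}$ for $1\le i\le p$. The constraint gives $v_0=(\theta-1)(1-q^{-p})/(q-1)$, which exceeds $1$ for large $p$. Then $v_i>Kv_{i+1}$ for $0\le i<p$, which is (b).
\end{proof}

\subsection{Example}

Consider gene expression with reversible dimerization, the species being the mRNA, the protein and the dimer:
\[
A(\rho)=\begin{bmatrix}-\rho_1&0&0\\ \rho_2&-\rho_3&2\rho_4\\0&0&-\rho_4-\rho_5\end{bmatrix},\qquad B=\begin{bmatrix}0\\-2\\1\end{bmatrix}.
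\]
The descent vector $(1,0,0)^T$ deletes the index $1$, after which $(0,1,2)^T$ deletes $2$ and $3$. The family is therefore $\KB$-stable. No single $v$ works for all $\rho$, since $\rho_1v_1>\rho_2v_2$ is required. The sign-pattern of $A(\rho)$ is not $\KB$-sign-stable, because the arc $3\to2$ and the constraint $v_3=2v_2$ contradict Theorem \ref{th:sign}(c). The dependence between the entries is thus essential here.

\section{Structural stability of families with row and column terms}\label{sec:rowcol}

A column term such as $(e_i-e_j)e_j^T$ describes a transfer of mass from $j$ to $i$. A row term such as $e_i(e_j-e_i)^T$ describes a variable $x_i$ that tracks $x_j$. We now allow both in a homogeneous family, with $B=0$.

\subsection{Preliminary results}

For Metzler matrices $X$ and $Y$ of the same size, form the multigraph containing the arcs of $D_X$ and those of $D_Y$. A cycle without repeated vertices is \emph{mixed} if it uses arcs of both kinds.

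\begin{lemma}\label{lem:glue}
If $\lambda(X)\le0$, $\lambda(Y)\le0$ and there is no mixed cycle, then $\lambda(X+Y)\le0$.
\end{lemma}
\begin{proof}
By Lemma \ref{lem:PF}(c), we may restrict all matrices to a strongly connected component of $D_{X+Y}$. Every arc then lies on a cycle without repeated vertices, and this cycle is not mixed. So no arc of $D_X$ joins two different strongly connected components of $D_X$. Applying Lemma \ref{lem:PF}(c) and (d) to each component gives $p>0$ with $Xp\le0$. In the same way, there is $q>0$ with $Yq\le0$.

Give an arc $j\to i$ the weight $p_i/p_j$ if it comes from $X$, and $q_i/q_j$ if it comes from $Y$. Since no cycle is mixed, the product of the weights is $1$ on each cycle without repeated vertices, and hence on each closed walk. By strong connectivity, the product along a walk from a fixed root to $i$ depends only on $i$. Call it $x_i>0$. Every arc $j\to i$ then has weight $x_i/x_j$, and so
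\[
\frac{((X+Y)x)_i}{x_i}=\frac{(Xp)_i}{p_i}+\frac{(Yq)_i}{q_i}\le0
\]
for all $i$. Lemma \ref{lem:PF}(b) gives the claim.
\end{proof}

\subsection{Main result}

Write $A(\rho)=X(\rho)+Y(\rho)$, where $X(\rho)$ collects the column terms and $Y(\rho)$ the row terms. A term with only one nonzero entry is assigned to either part. The mixed cycles do not depend on $\rho>0$.

\begin{theorem}\label{th:rowcol}
For a homogeneous family of row and column terms, the following are equivalent:
\begin{enumerate}[(a)]
\item The family is structurally stable.
\item The following three conditions hold:
\begin{itemize}
\item[(b1)] $A(\one)$ is Hurwitz stable;
\item[(b2)] there is no mixed cycle;
\item[(b3)] the families $X(\rho)-\diag(\delta)$ and $Y(\rho)^T-\diag(\delta)$, with parameters $\rho,\delta>0$, are structurally stable.
\end{itemize}
\end{enumerate}
For rational data, these conditions can be decided in polynomial time.
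\end{theorem}
\begin{proof}
\textbf{Proof of (a) $\Rightarrow$ (b).} Condition (b1) is immediate. By continuity, $\lambda(A(\rho))\le0$ for all $\rho\ge0$. Setting the parameters of one kind to zero gives (b3).

Suppose that there is a mixed cycle. It has a vertex $j$ that is entered by an arc of $X$ and left by an arc of $Y$. For each arc of the cycle, choose a term of the corresponding kind that produces it. Let $Z$ be the sum of the chosen terms, so that $\lambda(Z)\le0$. A chosen column term occupies the column of the tail of its arc, and a chosen row term occupies the row of the head of its arc. By the choice of $j$, none of these columns or rows has index $j$. Hence $Z_{jj}=0$.

Let $Z'$ be the submatrix of the strongly connected component of $j$ in $D_Z$, and let $Z'x=\lambda(Z')x$ with $x>0$. Since $j$ lies on a cycle, $\lambda(Z')x_j=\sum_{i\neq j}Z'_{ji}x_i>0$. This contradicts $\lambda(Z')\le\lambda(Z)\le0$.

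\textbf{Proof of (b) $\Rightarrow$ (a).} Letting $\delta\to0$ in (b3) and applying Lemma \ref{lem:glue}, we get $\lambda(A(\rho))\le0$ for all $\rho>0$. So $f(\rho)=\det(-A(\rho))$ is nonnegative, and by Lemma \ref{lem:PF}(a) it suffices to show that $f$ has no zero in $\R^m_{>0}$.

The terms have rank one, so $f$ is affine in each $\rho_k$. A nonnegative affine function on $(0,\infty)$ that has a zero vanishes identically. Starting from a zero of $f$, we could therefore replace its coordinates by $1$ one at a time and obtain $f(\one)=0$. This contradicts (b1).

\textbf{Complexity.} Condition (b1) is a linear program. The families in (b3) have only column terms, so Theorem \ref{th:main} applies. A mixed cycle exists exactly when there are an arc $i\to j$ of $X$, an arc $j\to l$ of $Y$ and a path from $l$ to $i$ avoiding $j$, possibly of length zero. This takes one graph search for each $j$.
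\end{proof}

\subsection{Example}

Take the column terms $A_1=(e_2-e_1)e_1^T$, $A_2=(e_1-e_2)e_2^T$, $A_3=-e_1e_1^T$ and the row terms $A_4=e_3(e_1-e_3)^T$, $A_5=e_1(e_3-e_1)^T$, so that
\[
A(\rho)=\begin{bmatrix}-\rho_1-\rho_3-\rho_5&\rho_2&\rho_5\\ \rho_1&-\rho_2&0\\ \rho_4&0&-\rho_4\end{bmatrix}.
\]
The matrix $A(\one)$ is symmetric and negative definite, and neither of the two cycles is mixed. Condition (b3) follows from $\one^TX(\rho)\le0$ and $Y(\rho)\one=0$. The family is thus structurally stable.

However, Theorem \ref{th:main}(b) has no analogue here. Let $E_k=\lim_{t\to\infty}e^{tA_k}$. Applying $E_1,E_5,E_2,E_4$ in this order gives
\[
(1,0,1)\mapsto(0,1,1)\mapsto(1,1,1)\mapsto(2,0,1)\mapsto(2,0,2),
\]
so their product has the eigenvalue $2$. By continuity, a periodic switching among four suitable positive parameter vectors is unstable. The four corresponding matrices have no common Lyapunov function.

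\section{Hardness of the remaining cases}\label{sec:hard}

When $B=0$, families with only row terms reduce to Theorem \ref{th:main} by transposition. This accounts for all the polynomial entries of the table in the introduction. Each of the other entries contains one of the three cases below.

\begin{theorem}\label{th:hard}
For rational data, deciding the $\KB$-stability of a family \eqref{eq:family} is in coNP. It is coNP-complete in each of the following cases:
\begin{enumerate}[(a)]
\item $B=0$, the terms are row or column terms, and $A_0$ is arbitrary.
\item $A_0=0$, the terms are row terms, and $B$ is arbitrary.
\item $A_0=0$, $B=0$, and the terms are arbitrary Metzler matrices of rank one.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Membership.} By Lemma \ref{lem:Motzkin}, the family fails to be $\KB$-stable exactly when
\begin{equation}\label{eq:fail}
A(\rho)x+By\ge0\quad\text{for some }\rho>0,\ x\ge0,\ x\neq0,\ y.
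\end{equation}
Write $A_k=\alpha_k\beta_k^T$ with rational vectors, and put $u_k=\rho_k\beta_k^Tx$. Then \eqref{eq:fail} is equivalent to the solvability of
\[
x\ge0,\qquad \one^Tx>0,\qquad A_0x+\sum_ku_k\alpha_k+By\ge0,\qquad \sgn u_k=\sgn\beta_k^Tx\quad(k\in[m]).
\]
Once the $m$ signs are guessed, this is a linear feasibility problem.

In (a) and (b), we reduce from the satisfiability of a formula $F$ in conjunctive normal form, with variables $z_1,\ldots,z_p$ and $q\ge1$ nonempty clauses.

\textbf{Proof of (a).} Use one coordinate $x_0$, and separate coordinates $x_i$ for each variable, $x_l$ for each of the $2p$ literals and $x_c$ for each clause. Let $i(l)$ be the variable of the literal $l$. Define $A(\rho)$ by
\begin{align*}
(A(\rho)x)_0&=-(q-\tfrac12)x_0+\sum_cx_c, & (A(\rho)x)_i&=x_0-(\rho_{z_i}+\rho_{\neg z_i})x_i,\\
(A(\rho)x)_l&=\rho_lx_{i(l)}-x_l, & (A(\rho)x)_c&=\sum_{l\in c}\rho_{cl}(x_l-x_c).
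\end{align*}
Each $\rho_l$ multiplies a column term and each $\rho_{cl}$ a row term. Deleting the index $0$ leaves a triangular matrix with negative diagonal. Its Schur complement is the value of $(A(\rho)x)_0$ when $x_0=1$ and all other entries of $A(\rho)x$ vanish. By Lemma \ref{lem:PF}(e), $A(\rho)$ is therefore Hurwitz stable exactly when
\[
\sum_c\sum_{l\in c}s_{cl}t_l<q-\tfrac12,\qquad\text{where}\quad t_l=\frac{\rho_l}{\rho_l+\rho_{\neg l}},\quad s_{cl}=\frac{\rho_{cl}}{\sum_{l'\in c}\rho_{cl'}}.
\]
Draw an assignment in which $l$ is true with probability $t_l$. Independently, let each clause $c$ select its literal $l$ with probability $s_{cl}$. The double sum is the expected number of clauses whose selected literal is true. It is at most $q-1$ if $F$ is unsatisfiable, and can be made arbitrarily close to $q$ otherwise. So the family is structurally stable exactly when $F$ is unsatisfiable.

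\textbf{Proof of (b).} Introduce a variable $z_0$. Let $F'$ consist of the clauses $c\vee\neg z_0$ for $c\in F$, together with $z_i\vee z_0$ and $\neg z_i\vee z_0$ for $i\in[p]$. The coordinates are the pairs $(c,l)$ with $l\in c\in F'$, grouped into one block per clause. For $y=(y_0,\ldots,y_p)^T$, let $(By)_{(c,l)}$ be $y_i$ if $l=z_i$, and $-y_i$ if $l=\neg z_i$. Let $W$ be block diagonal, with the block $\one\one^T-(|c|+1)I$ for the clause $c$. Then $A(\rho)=\diag(\rho)W$ is a homogeneous family of row terms.

Suppose that $F$ is satisfiable. Extend a satisfying assignment by making $z_0$ true, and encode it by $y\in\{-1,1\}^{p+1}$, with $1$ for true. Let $x$ be the indicator vector of the pairs $(c,l)$ with $l$ true. If $c$ has $\tau$ true literals, then $1\le\tau\le|c|$. In its block, $Wx$ equals $\tau>0$ at the false literals and $\tau-|c|-1<0$ at the true ones. So $Wx$ and $-By$ have the same signs, and some $\rho>0$ gives $A(\rho)x+By=0$. Thus \eqref{eq:fail} holds.

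Conversely, assume \eqref{eq:fail}. All column sums of $W$ equal $-1$. In a block where $x$ is nonzero, $Wx$ therefore has a negative entry, and so $By$ has a positive entry. In particular, $y\neq0$. In a block where $x$ is zero, $By$ is nonnegative. Hence \emph{every block of $By$ with a negative entry also has a positive entry}.

Apply this to the clauses $z_i\vee z_0$ and $\neg z_i\vee z_0$. If $y_0<0$, they force both $y_1>0$ and $y_1<0$. If $y_0=0$, they force $y=0$. So $y_0>0$. The block of each clause $c\vee\neg z_0$ then has a positive entry at a literal of $c$. Making $z_i$ true exactly when $y_i>0$ satisfies $F$.

\textbf{Proof of (c).} We use the NP-complete problem \textsc{Subset Product} \cite[Problem SP14]{Garey}: given integers $a_1,\ldots,a_p,b\ge2$, is there $J\subseteq[p]$ with $\prod_{i\in J}a_i=b$? In $\R^{p+1}$, with coordinates $0,\ldots,p$, put
\[
u_i=e_i-e_{i-1},\qquad u_{p+i}=e_i-a_ie_{i-1}\quad(i\in[p]),\qquad w_\pm=e_p-(b\pm\tfrac12)e_0,
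\]
and
\[
A(\rho)=-\sum_{k=1}^{2p}\rho_ku_ku_k^T-\rho_{2p+1}w_+w_-^T.
\]
All terms are Metzler. The $u_k$ span $\R^{p+1}$, so $A(\rho)$ is Hurwitz stable when $\rho_{2p+1}$ is small enough relative to the other parameters. The number $\lambda(A(\rho))$ is an eigenvalue and is continuous on the connected set $\R_{>0}^{2p+1}$. Hence the family is structurally stable exactly when $f(\rho)=\det(-A(\rho))$ is positive for all $\rho>0$.

For $I\subseteq[2p]$, let $U_I$ have the columns $u_k$, $k\in I$, and let $\rho^I=\prod_{k\in I}\rho_k$. The Cauchy--Binet formula gives
\[
f(\rho)=\sum_{|I|=p+1}(\det U_I)^2\rho^I+\rho_{2p+1}\sum_{|I|=p}\gamma_I\rho^I,\qquad \gamma_I=\det[U_I\ w_+]\det[U_I\ w_-].
\]
This polynomial is nonzero, homogeneous and multi-affine, so each coefficient is its value at a $0/1$ vector. It is therefore positive on the open orthant exactly when no $\gamma_I$ is negative.

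If $\operatorname{rank}U_I<p$, then $\gamma_I=0$. Otherwise let $h$ span the left kernel of $U_I$. Then $\gamma_I$ is a positive multiple of
\begin{equation}\label{eq:gamma}
(h^Tw_+)(h^Tw_-)=(h_p-bh_0)^2-\tfrac14h_0^2.
\end{equation}
Suppose first that $I$ contains neither $i$ nor $p+i$ for some $i\in[p]$. The left kernel is then the direct sum of its parts supported on $\{0,\ldots,i-1\}$ and on $\{i,\ldots,p\}$. As it is one-dimensional, $h_0h_p=0$, and \eqref{eq:gamma} is nonnegative.

In the remaining case, $I$ contains exactly one of $i$ and $p+i$ for each $i\in[p]$. Every such $U_I$ has rank $p$, and we may take $h_0=1$ and $h_p=\prod_{i:\,p+i\in I}a_i$. Since $h_p$ is an integer, \eqref{eq:gamma} is negative exactly when $h_p=b$. The family is thus structurally stable exactly when no subset has product $b$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Nonlinear positive systems}

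With $M$ as in \eqref{eq:M}, consider
\begin{equation}\label{eq:ode}
\dot x=A(\rho)x+C(\rho)f_1(x)+Bf_2(x)+b,\qquad x(0)\ge0.
\end{equation}
Call $(\rho,f_1,f_2,b)$ \emph{admissible} if $\rho>0$, $b\ge0$, the maps $f_1\ge0$ and $f_2$ are locally Lipschitz on $\R^n_{\ge0}$, and $\dot x_i\ge0$ whenever $x\ge0$ and $x_i=0$. The last condition makes the orthant invariant. In \cite[Section 8.2]{Briat}, $\KB$-sign-stability serves as a sufficient condition for boundedness. Over all admissible nonlinearities, our condition is also necessary.

\begin{proposition}
The solutions of \eqref{eq:ode} are bounded for all admissible data if and only if $M$ satisfies the conditions of Theorem \ref{th:main}.
\end{proposition}
\begin{proof}
If $v$ is a certificate for $\rho$, then $v>0$ and $v^T\dot x\le-\eps v^Tx+v^Tb$ for some $\eps>0$. This gives boundedness.

If the conditions fail, some $T$ meeting $[n]$ has no descent vector. Take $\rho$ and $y$ from Lemma \ref{lem:obstruction}. Split $\one_T$ into $\xi\in\R^n$ and $\eta\in\R^{N-n}$, and let $\varphi(x)=\min\{x_i:i\in T\cap[n]\}$. With $f_1(x)=\varphi(x)\eta$, $f_2(x)=\varphi(x)y$ and $b=\xi$, the system reads
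\[
\dot x=A(\rho)(x-\varphi(x)\xi)+\varphi(x)(M(\rho)\one_T+By)+\xi.
\]
For $x\ge0$ we have $x-\varphi(x)\xi\ge0$. As $A(\rho)$ is Metzler, $\dot x_i\ge\xi_i$ whenever $x_i=\varphi(x)\xi_i$. This applies when $x_i=0$, so the data are admissible. It also applies to each index attaining the minimum in $\varphi$, so the right derivative of $\varphi(x(t))$ is at least $1$. The vector field is globally Lipschitz, and hence $\varphi(x(t))\ge t$ for all $t\ge0$.
\end{proof}

\subsection{Ergodicity of stochastic reaction networks}

Consider a stochastic mass-action network with $n$ species and reactions of any order. Let $g_k$ and $\rho_k$ be the stoichiometric vectors and the rate constants of the reactions of positive order. For $j\le n$, let $G_j$ contain the first-order reactions whose reactant is species $j$. Add one set $G_j$, $j>n$, for each reactant complex of order at least two, containing the reactions with that reactant complex. This defines a matrix $M(\rho)$ of the form \eqref{eq:M}.

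\begin{proposition}
Assume that the Markov chain of the network is irreducible and that $M$ satisfies the conditions of Theorem \ref{th:main} with $B=0$. Then the chain is non-explosive and exponentially ergodic for all positive rate constants.
\end{proposition}
\begin{proof}
We follow the drift argument of \cite{Gupta}. Let $v$ be a certificate for $\rho$ and let $V(x)=v^Tx$. Let $b$ be the drift of the zeroth-order reactions, and write the propensity of a reaction $k\in G_j$ as $\rho_k\mu_j(x)$, where $\mu_j\ge0$. The generator $\mathcal{L}$ satisfies
\[
\mathcal{L}V(x)=v^Tb+v^TA(\rho)x+\sum_{j>n}\mu_j(x)\,v^TM(\rho)e_j\le v^Tb-\eps V(x)
\]
for some $\eps>0$. Since $v>0$, the sublevel sets of $V$ are finite. An irreducible chain on a countable state space that admits such a function is non-explosive and exponentially ergodic \cite[Theorems 2.1 and 7.1]{Meyn}.
\end{proof}

The hypothesis on $M$ can be checked in polynomial time. It holds whenever all the $A(\rho)$ share a $\mathrm{Ker}_+(S_b)$-sign-stable pattern, where $S_b$ is the stoichiometric matrix of the reactions of order at least two. This includes the situation of \cite[Section 8.3]{Briat}. It also holds for the dimerization network of Section \ref{sec:col}, whose sign-pattern is not $\mathrm{Ker}_+(S_b)$-sign-stable.

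\end{document}
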